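# Primal-dual path following in the sign-invariant model: sharp average bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a linear program with $m$ independent equations and $n$ variables whose primal and dual basic solutions are nondegenerate, and let $r=\min(m,n-m)$. Choose the directions of the $n$ sign constraints uniformly among those for which an optimal solution exists. We prove that the expected Sonnevend curvature of the entire central path is $O(r\log n)$, with no other dependence on the data. As a consequence, an adaptive version of the Monteiro–Adler algorithm solves such a problem with integer data of size $L$ in an expected $O(r\log(nL))$ Newton steps. This assumes that a starting point near the path, with duality gap $2^{O(L)}$, is supplied. The order $r\log n$ cannot be improved: for large $n$ there are data of polynomial size on which every gap-decreasing method that stays in a standard Euclidean neighborhood of the path needs $\Omega(r\log n)$ steps on average.

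*Key words:* Interior-point methods, linear programming, path following, average-case complexity, sign-invariant model, curvature of the central path.

## 1. Introduction

This paper concerns the number of Newton steps needed to follow the central path of the problem

$$\text{(P)}\qquad \min\ c^Tx\quad\text{s.t.}\quad Ax=b,\quad x\ge0,$$

where $A$ is an $m\times n$ matrix. Monteiro and Adler [13] multiply the penalty parameter by $1-\delta/\sqrt n$ before each full Newton step, and obtain $O(\sqrt nL)$ iterations for input size $L$. They note that the parameter may be decreased faster whenever closeness to the path is preserved. We ask how much this gains.

In the worst case the gain is limited. By a construction of Allamigeon, Benchimol, Gaubert and Joswig [4], no bound polynomial in $n$ and $\log L$ holds for methods that follow the logarithmic central path. For the simplex method, the corresponding difficulty was addressed by the *sign-invariant model*. In this model the data are arbitrary and only the directions of the inequalities are random. Adler [1] and Haimovich [8] showed that a parametric simplex path then has linearly many pivots on average. Adler and Megiddo [2] and Todd [16] obtained quadratic bounds that include the first phase.

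For interior point methods the known average results are of other kinds.

- Mizuno, Todd and Ye [12] derived an "anticipated" bound $O(n^{1/4}L)$ from a nonrigorous assumption that the scaled null space is random at each iteration.
- Rigorous analyses such as [5] use Gaussian matrices.
- Dedieu, Malajovich and Shub [6] proved that the Euclidean total curvature of the central path, averaged over sign choices, is linear in the dimension. De Loera, Sturmfels and Vinzant [7] refined this. Their papers are the closest to ours, but Euclidean curvature is not known to bound the number of iterations.
- The algorithm of Allamigeon, Dadush, Loho, Natura and Végh [3] takes $O(\sqrt n\log n)$ iterations per edge of $n$ shadow simplex paths. Inserting an estimate of $O(r)$ edges for each path, where $r=\min(m,n-m)$, would give order $n^{3/2}r\log n$.

The quantity that does govern path following is the curvature integral of Sonnevend, Stoer and Zhao [15]; see also [18]. Monteiro and Tsuchiya [14] bounded it by $O(n^{3.5}\log(\bar\chi_A^*+n))$, where $\bar\chi_A^*$ is a condition number of $A$.

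We determine the largest possible order of its average in the sign-invariant model. We assume nondegenerate basic solutions and average over the sign choices that have an optimal solution. The matrix need not be in general position, and may be sparse or arbitrarily ill-conditioned. Our results are as follows.

1. The expected curvature integral of the whole path is at most $16r\ln n+232r$ (Corollary 4.1).
2. From a given point near the path, an algorithm that takes only the full Newton steps of [13] reduces the duality gap by the factor $\exp(T)$, $T\ge1$, in an expected $O(r\log n+r\log(2+T/r))$ steps (Corollary 4.2). For integer data and initial gap $2^{O(L)}$ this is $O(r\log(nL))$.
3. If the initial gap is the same for all sign choices, the expected number of steps is also $O(\sqrt r\,T)$. Thus the plain logarithmic barrier attains on average the square-root-of-rank behavior that Lee and Sidford [10] obtain in the worst case, up to logarithmic factors, by reweighting.
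4. For large $n$, the order $r\log n$ is attained, both by the curvature and by the number of steps of any gap-decreasing method in our neighborhood of the path (Theorem 6.1).

As in the parametric results [1, 8], the cost of finding a starting point is not counted.

The main idea is that curvature forces some variable to *backtrack*, that is, to grow while the penalty parameter decreases. An exact product formula limits the total backtracking over all sign choices. The use of algebraic degree to average over signs comes from [6]. Products over all critical points of a logarithmic barrier were studied by Varchenko [17]. We prove the algebraic facts we need directly.

Section 2 gives the background and Section 3 the algorithm. Section 4 states the main theorem and derives the complexity bounds. Section 5 proves the main theorem, Section 6 gives the lower bound, and Section 7 contains remarks.

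## 2. Theoretical background

Products, quotients and powers of vectors are taken componentwise. The vector of ones is $e$, and $\|\cdot\|$ is the Euclidean norm. All constants hidden in $O(\cdot)$ are absolute.

Fix real data $(A,b,c)$. For $\sigma\in\{-1,1\}^n$ consider the pair

$$(\mathrm P^\sigma)\qquad \min\ c^Tx\quad\text{s.t.}\quad Ax=b,\quad \sigma x\ge0,$$

$$(\mathrm D^\sigma)\qquad \max\ b^Ty\quad\text{s.t.}\quad A^Ty+z=c,\quad \sigma z\ge0.$$

In the variables $\sigma x$ and $\sigma z$ this is a pair in standard form. We may therefore take $\sigma=e$ in any argument about a single sign vector.

A *basis* is a set $B$ of $m$ indices with $A_B$ nonsingular. Its primal and dual basic solutions are denoted $x^B$ and $z^B$. They vanish outside $B$ and on $B$, respectively.

**Assumption 2.1.** (a) $\operatorname{rank}(A)=m$ and $1\le m\le n-1$.

(b) For every basis $B$, the vector $x^B+z^B$ has no zero component.

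For fixed $A$, condition (b) holds for all $(b,c)$ outside finitely many hyperplanes. We assume both conditions throughout. The setting is symmetric in $x$ and $z$: the dual is a problem of the same form in $z$, whose matrix has rows spanning $\ker A$ and whose bases are the complements of those of $A$.

Let $S$ be the set of $\sigma$ for which $(\mathrm P^\sigma)$ has an optimal solution. Let $N$ be the number of bases. The symbol $\mathbb E$ denotes the average over $\sigma\in S$.

**Proposition 2.1.** *The map $B\mapsto\operatorname{sign}(x^B+z^B)$ is a bijection from the bases onto $S$. Moreover, $\sigma\in S$ if and only if $(\mathrm P^\sigma)$ and $(\mathrm D^\sigma)$ are both strictly feasible.*

**Proof.** A problem with an optimal solution has a primal and dual feasible basis $B$, and $B$ has this property exactly for $\sigma=\operatorname{sign}(x^B+z^B)$. By nondegeneracy the optimal solutions, and hence $B$, are unique. Small perturbations of $x^B$ and $z^B$ are strictly feasible. Conversely, feasibility of both problems gives an optimal solution. $\square$

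So $S$ consists exactly of the sign choices that satisfy the standing assumption of [13]. For $\sigma\in S$ and $\mu>0$, the system

$$xz=\mu e,\qquad Ax=b,\qquad A^Ty+z=c \tag{2.1}$$

has a unique solution $(x(\mu),y(\mu),z(\mu))$ with signs $\sigma$. It tends to the optimal solution as $\mu\to0$; see [11] and [13, Section 2]. This curve is the *central path*. It is semialgebraic, and it is analytic because the Jacobian of (2.1) is nonsingular on it. In particular, the functions of $\mu$ whose level crossings we count below have finitely many monotone pieces and finitely many critical values.

We also need the other end of the path. Let $\xi_i^\sigma$ be the supremum of $|x_i|$ over the feasible set of $(\mathrm P^\sigma)$. Let $\zeta_i^\sigma$ be the supremum of $|z_i|$ over that of $(\mathrm D^\sigma)$.

**Proposition 2.2.** *For $\sigma\in S$, exactly one of $\xi_i^\sigma$ and $\zeta_i^\sigma$ is finite. If $\xi_i^\sigma$ is finite, then as $\mu\to\infty$ the function $|x_i(\mu)|$ has a positive limit in $[\xi_i^\sigma/n,\xi_i^\sigma]$. The same holds for $z_i$ if $\zeta_i^\sigma$ is finite.*

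**Proof.** Take $\sigma=e$. By Farkas' lemma, exactly one of $\ker A$ and the row space of $A$ contains a nonnegative vector with positive $i$th component. This proves the first claim. For any feasible $x'$,

$$\sum_j\frac{x'_j}{x_j(\mu)}=n+\frac{c^Tx'-c^Tx(\mu)}{\mu}\le n+\frac{c^Tx'-\mathrm{opt}}{\mu}.$$

Hence $\liminf x_i(\mu)\ge x_i'/n$. The limit exists by eventual monotonicity. The dual statement follows by symmetry. $\square$

Put $t=\ln\mu$, and let a dot denote $d/dt$. Along a central path define

$$u=\dot x/x,\qquad v=\dot z/z,\qquad q=uv,\qquad \kappa=\|q\|^{1/2},\qquad \mathcal K=\int_{-\infty}^{\infty}\kappa\,dt.$$

The number $\mathcal K$ is the Sonnevend curvature of the whole path [15]. We measure backtracking by

$$a_i=\max(-u_i,0)+\max(-v_i,0),\qquad a=\sum_{i=1}^n a_i.$$

Parts (a) and (b) of the next lemma are standard in the study of $\kappa$ (cf. [15, 18]). Part (c) connects curvature with backtracking.

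**Lemma 2.1.** (a) *$u+v=e$ and $u^Tv=0$. In particular, $\|u\|^2=e^Tu$ and $\|u\|^2+\|v\|^2=n$.*

(b) *$\|\dot u\|=\|q\|$, $\dot q=(v-u)\dot u$ and $(v_i-u_i)^2=1-4q_i$. Where $\kappa>0$, we have $|\dot\kappa|\le\kappa(1+\kappa)$.*

(c) *$a_i\le\kappa$ and $|u_i|,|v_i|\le1+\kappa$. If $\kappa^2>1/8$, then $\kappa\le8a$.*

**Proof.** Part (a) follows by differentiating (2.1).

Let $P$ be the orthogonal projection onto $\{p/x:Ap=0\}$, and let $Q=I-P$. The vector $\ddot x/x-\dot x/x=\dot u-q$ lies in the range of $P$. Likewise $\dot v-q=-\dot u-q$ lies in the range of $Q$. Thus $\dot u=(Q-P)q$, and $\|\dot u\|=\|q\|$. The next two identities follow from $v=e-u$. They give $\|\dot q\|\le(1+2\kappa)\kappa^2$, which implies the bound on $\dot\kappa$.

For (c), note that $a_i$ is the distance from $u_i$ to $[0,1]$. If $a_i>0$, then $q_i=-a_i(1+a_i)$. Otherwise $q_i\ge0$. Hence $a_i^2\le\kappa^2$. Since $e^Tq=0$,

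$$\kappa^2\le\|q\|_1=2\sum_i a_i(1+a_i)\le2a+2a^2.$$

If $a<\kappa/8$, the right side is less than $\kappa/4+\kappa^2/32$. This is less than $\kappa^2$ when $\kappa^2>1/8$. $\square$

## 3. The algorithm

Take $\sigma=e$. For a strictly feasible point $w=(x,y,z)$, let

$$f(w)=xz,\qquad \mu(w)=x^Tz/n,\qquad \eta(w)=\|f(w)/\mu(w)-e\|.$$

The quantity $\eta$ is the measure of closeness used in [13]. For $\hat\mu\ge0$, the Newton direction $\Delta w(w,\hat\mu)$ solves

$$z\,\Delta x+x\,\Delta z=f(w)-\hat\mu e,\qquad A\Delta x=0,\qquad A^T\Delta y+\Delta z=0. \tag{3.1}$$

Write $\Delta f(w,\hat\mu)=\Delta x\,\Delta z$. By [13, Proposition 4.2], the point $\hat w=w-\Delta w(w,\hat\mu)$ satisfies

$$f(\hat w)=\hat\mu e+\Delta f(w,\hat\mu),\qquad \mu(\hat w)=\hat\mu. \tag{3.2}$$

The step with $\hat\mu=\mu(w)$ is called a *centering step*.

Our algorithm replaces the number $\sqrt n$ in the update rule of [13] by an estimate $K$ of the local curvature. Alternating such steps with centering steps follows the predictor-corrector idea of [12, 15].

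**Algorithm 3.1.**

*Step 0:* Let $T\ge1$ and a strictly feasible $w$ with $\eta(w)\le1/4$ be given. Set $\theta:=10^{-4}$, $\delta:=1/64$, $\omega:=\exp(-T)$ and $\mu_0:=\mu(w)$. Take centering steps until $\eta(w)\le\theta\omega^2/4$.

*Step 1:* If $\mu(w)\le\omega\mu_0$, stop.

*Step 2:* Set

$$K:=\max\left\{\omega,\ \left(\frac{\|\Delta f(w,0)\|}{\mu(w)}\right)^{1/2}\right\},\qquad \hat\mu:=\mu(w)\left(\frac K{1+K}\right)^{\delta}.$$

*Step 3:* Set $\hat w:=w-\Delta w(w,\hat\mu)$ and then $w:=\hat w-\Delta w(\hat w,\hat\mu)$. Go to Step 1.

Each iteration solves (3.1) three times, with two different matrices. All steps are full steps, and no line search is made. For large $K$ the update is approximately $\hat\mu=\mu(1-\delta/K)$. For small $K$ it is a long step.

## 4. Convergence results

The main theorem concerns the central paths alone. Recall that $r=\min(m,n-m)$.

**Theorem 4.1.** *Under Assumption 2.1, the following hold.*

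(a) $\displaystyle \mathbb E\int_{-\infty}^{\infty}a\,dt\le2r\ln n.$

(b) *For $0<R\le1/8$, the expected Lebesgue measure of $\{t:R/2<\kappa^2\le R\}$ is at most $192r$.*

(c) *For each fixed $t$, $\mathbb E\,\kappa^2\le2r$.*

The proof is given in Section 5. Part (a) says that an average path is nearly monotone: the logarithms of all $2n$ variables together backtrack by at most $2r\ln n$. This limits the curved parts of the path. Part (b) says that in the remaining parts the curvature does not stay long at any one order of magnitude.

The link with the algorithm is the following deterministic result, a version of the estimates in [15, 18] that also accounts for long steps. Let $\Phi(\kappa)=1/\ln(1+1/\kappa)$, with $\Phi(0)=0$. Note that $\Phi(\kappa)\le1+\kappa$.

**Theorem 4.2.** *All points generated by Algorithm 3.1, and the segments joining consecutive points, are strictly feasible and satisfy $\eta\le1/4$. Step 0 takes $O(\log(2+T))$ Newton steps. With $t_0=\ln\mu_0$, the number of iterations is at most*

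$$257+256\int_{t_0-T}^{t_0}\Phi(\kappa)\,dt.$$

We first draw the consequences, and then prove Theorem 4.2.

**Corollary 4.1.** *Under Assumption 2.1, $\mathbb E\,\mathcal K\le16r\ln n+232r$.*

**Proof.** By Lemma 2.1(c) and Theorem 4.1(a), the set where $\kappa^2>1/8$ contributes at most $16r\ln n$. By Theorem 4.1(b), the rest contributes at most $192r\sum_{j\ge3}2^{-j/2}\le232r$. $\square$

**Corollary 4.2.** *Let Assumption 2.1 hold and let $T\ge1$. For each $\sigma\in S$, start Algorithm 3.1 at an arbitrary strictly feasible point with $\eta\le1/4$. The expected number of Newton steps is*

$$O\big(r\log n+r\log(2+T/r)\big).$$

*If $\mu_0$ is the same for all $\sigma$, it is also $O(\sqrt r\,T)$.*

**Proof.** We bound the integral in Theorem 4.2. Where $\kappa^2>1/8$, we have $\Phi(\kappa)\le4\kappa\le32a$. This set contributes at most $64r\ln n$ on average.

For $j\ge3$, the inequality $\kappa^2\le2^{-j}$ implies $\Phi(\kappa)\le3/j$. Let $J=\lceil3+T/r\rceil$. The sets $\{2^{-j-1}<\kappa^2\le2^{-j}\}$ with $3\le j<J$ contribute at most $192r\sum_{j<J}3/j=O(r\log J)$ on average. The set $\{\kappa^2\le2^{-J}\}$ contributes at most $3T/J\le3r$. The cost of Step 0 is dominated by these terms.

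If $\mu_0$ is fixed, Theorem 4.1(c) gives $\mathbb E\,\Phi(\kappa)\le1+\sqrt{2r}$ for each $t$. Integration gives the second bound. $\square$

For integer data, let $L$ be the size defined in [13, Section 4]. It does not depend on $\sigma$. As recalled there, a feasible pair with gap $2^{-O(L)}$ can be rounded to an optimal pair in $O(m^2n)$ arithmetic operations. Taking $T=O(L)$ gives the following.

**Corollary 4.3.** *Let the data be integer, of size $L$, and satisfy Assumption 2.1. Suppose that for each $\sigma\in S$ a strictly feasible point with $\eta\le1/4$ and $\mu_0=2^{O(L)}$ is supplied. Then Algorithm 3.1, followed by rounding, solves $(\mathrm P^\sigma)$ and $(\mathrm D^\sigma)$ in an expected $O(r\log(nL))$ Newton steps.*

For the proof of Theorem 4.2 we need three lemmas. In each, $w$ is strictly feasible, $\mu=\mu(w)$ and $\eta=\eta(w)\le1/4$. We put $\varphi=f(w)/\mu-e$. We use repeatedly that $\|pp'\|\le\|p+p'\|^2/2$ for orthogonal vectors $p,p'$ [13, Lemma 4.1]. The first lemma is contained in the analysis of [13].

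**Lemma 4.1.** *If $0<\hat\mu\le\mu$ and $\|\Delta f(w,\hat\mu)\|\le\hat\mu/4$, then the segment from $w$ to $w-\Delta w(w,\hat\mu)$ is strictly feasible and satisfies $\eta\le1/4$. A centering step has this property and reduces $\eta$ to at most $\eta^2$.*

**Proof.** For $0\le\tau\le1$,

$$f(w-\tau\Delta w)=(1-\tau)f(w)+\tau\hat\mu e+\tau^2\Delta f.$$

This vector is within $\mu_\tau/4$ of $\mu_\tau e$, where $\mu_\tau=(1-\tau)\mu+\tau\hat\mu$. So no variable vanishes on the segment, and the first claim follows. For a centering step, dividing the first equation of (3.1) by $(xz)^{1/2}$ gives $\|\Delta f\|\le(\eta\mu)^2/(2(1-\eta)\mu)\le\eta^2\mu$. $\square$

**Lemma 4.2.** *The vectors $\alpha=x/x(\mu)-e$ and $\beta=z/z(\mu)-e$ have norm at most $2\eta$.*

**Proof.** We have $\alpha^T\beta=0$ and $\beta=(\varphi-\alpha)/(e+\alpha)$. Put $\gamma=(e+\alpha)^{1/2}-(e+\alpha)^{-1/2}=\alpha(e+\alpha)^{-1/2}$. Both numbers $(1+\alpha_i)^{\pm1/2}$ are at most $1+\|\gamma\|$. Therefore

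$$\|\gamma\|^2=\sum_i\frac{\alpha_i\varphi_i}{1+\alpha_i}\le\eta\|\gamma\|(1+\|\gamma\|).$$

Thus $\|\gamma\|\le\eta/(1-\eta)$, and $\|\alpha\|\le\|\gamma\|(1+\|\gamma\|)\le\eta/(1-\eta)^2\le2\eta$. The argument for $\beta$ is the same. $\square$

**Lemma 4.3.** *Let $0\le s\le1$. Evaluate $q$ and $\kappa$ on the central path at $\mu$, and put $M=1+(1-s)\kappa$. Then*

$$\big\|\Delta f(w,s\mu)/\mu-(1-s)^2q\big\|\le30\,\eta M^2.$$

**Proof.** Write $\Delta x=(1-s)\dot x+p$ and $\Delta z=(1-s)\dot z+p'$, with $\dot x,\dot z$ taken on the path at $\mu$. Then $p^Tp'=0$, and (3.1) becomes

$$zp+xp'=\mu\,[\varphi-(1-s)(\beta u+\alpha v)].$$

By Lemma 2.1(c), the components of $(1-s)u$ and $(1-s)v$ are at most $M$ in absolute value. So the bracket has norm at most $5\eta M$.

Let $d=(x/z)^{1/2}$. The vectors $p/(d\sqrt\mu)$ and $dp'/\sqrt\mu$ are orthogonal. Their sum is the bracket divided by $(e+\varphi)^{1/2}$, and so has norm at most $6\eta M$. Also

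$$\frac{\dot x}{d\sqrt\mu}=u\left(\frac{e+\beta}{e+\alpha}\right)^{1/2},\qquad \frac{d\dot z}{\sqrt\mu}=v\left(\frac{e+\alpha}{e+\beta}\right)^{1/2},$$

and the square roots are at most 2 by Lemma 4.2. In the expansion of $\Delta x\,\Delta z/\mu$, the leading term is $(1-s)^2q$. The other three terms have total norm at most $2(2M)(6\eta M)+(6\eta M)^2/2\le30\eta M^2$. $\square$

**Proof of Theorem 4.2.** Put $\bar\kappa=\max(\kappa,\omega)$ and $h=\ln(1+1/\bar\kappa)$. By Lemma 2.1(b), $h$ is a 1-Lipschitz function of $t$. We claim that whenever Step 1 is reached,

$$\eta(w)\le\theta\exp(-2h),\qquad\text{with }h=h(\ln\mu(w)). \tag{4.1}$$

Since $\exp(-h)=\bar\kappa/(1+\bar\kappa)\ge\omega/2$, this holds after Step 0. By Lemma 4.1, that step needs $O(\log(2+T))$ centering steps.

Assume (4.1). Lemma 4.3 with $s=0$ gives $|K^2-\bar\kappa^2|\le30\eta(1+\kappa)^2\le30\theta\bar\kappa^2$. Hence $\bar\kappa/2\le K\le2\bar\kappa$. By concavity of the logarithm, the step length $\ell=\ln(\mu/\hat\mu)=\delta\ln(1+1/K)$ satisfies

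$$\delta h/2\le\ell\le2\delta h.$$

Next, $(h\bar\kappa)^{-1}=\int_0^1\exp(\tau h)\,d\tau$. This is at least 1. By Jensen's inequality on $[1/2,1]$, it is also at least $\frac12\exp(3h/4)$. With $s=\exp(-\ell)$ we obtain

$$(1-s)\kappa\le2\delta h\bar\kappa\le\min\{2\delta,\ 4\delta\exp(-3h/4)\}.$$

In particular $30M^2\le32$. Lemma 4.3 now gives

$$\frac{\|\Delta f(w,\hat\mu)\|}{\hat\mu}\le\exp(\ell)\big[16\delta^2\exp(-3h/2)+32\theta\exp(-2h)\big]\le10^{-2}\exp(\ell-3h/2).$$

Let $\hat h=h(\ln\hat\mu)$. Since $2\ell\le h/2$ and $\hat h\le h+\ell$, the last expression is at most $10^{-2}\exp(-\hat h)$. By (3.2) and Lemma 4.1, the first step in Step 3 stays in the neighborhood, and the centering step restores (4.1).

An iteration covers a $t$-interval of length $\ell\ge\delta h/2$, on which the function $h$ is at most twice its initial value. So the integral of $1/h$ over this interval is at least $\delta/4=1/256$. All these intervals except the last lie in $[t_0-T,t_0]$. Finally, $1/h\le\Phi(\kappa)+1/T$. The stated bound follows. $\square$

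## 5. Averaging over the signs

We now consider all real solutions $(x,z)$ of (2.1), for $\mu$ of either sign, and call them *roots*. For $\mu>0$ there are exactly $N$ roots, one on each central path. For $\mu<0$, the map $(x,z,\mu)\mapsto(x,-z,-\mu)$ identifies the roots with the central points of $(A,b,-c)$. These data also satisfy Assumption 2.1, so there are again $N$ roots.

We thus have $2N$ curves, called *branches*. Each is parametrized by $t=\ln|\mu|$.

**Lemma 5.1.** *Let $G(x,z)$ be a polynomial. There is a polynomial $\Pi_G(\mu)$ that equals the product of $G$ over the $N$ roots for every real $\mu\ne0$. If $\Pi_G\not\equiv0$, then $G$ vanishes at no more than $\deg\Pi_G$ points on the $2N$ branches.*

**Proof.** For a basis $B$ let $\alpha=A_B^{-1}A$, with rows indexed by $B$. Every root satisfies

$$x_j+\sum_{l\notin B}\alpha_{jl}x_l=x_j^B\quad(j\in B),\qquad z_l-\sum_{j\in B}\alpha_{jl}z_j=z_l^B\quad(l\notin B). \tag{5.1}$$

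Put $\psi_B=\prod_{j\in B}x_j$. Multiply the first equation by $z_j\psi_B$ and the second by $x_l\psi_B$. Using $xz=\mu e$, we get

$$x_j^B\,z_j\psi_B=\mu\Big(\psi_B+\sum_{l\notin B}\alpha_{jl}\psi_{B-j+l}\Big),\qquad z_l^B\,x_l\psi_B=\mu\Big(\psi_B-\sum_{j\in B}\alpha_{jl}\psi_{B-j+l}\Big).$$

Here $B-j+l$ is a basis whenever $\alpha_{jl}\neq0$. The numbers $x_j^B$ and $z_l^B$ are nonzero by Assumption 2.1.

Together with (5.1), these identities express every $x_i\psi_B$ and every $z_i\psi_B$ as a linear combination of the entries of $\psi=(\psi_{B'})_{B'}$, with coefficients affine in $\mu$. So there are $N\times N$ matrices $M_i(\mu)$ and $M_i'(\mu)$, affine in $\mu$, such that at every root

$$M_i(\mu)\psi=x_i\psi,\qquad M_i'(\mu)\psi=z_i\psi.$$

Fix $\mu\ne0$. The $N$ vectors $\psi$ are nonzero, and they are joint eigenvectors with distinct joint eigenvalues. Hence they form a basis of $\mathbb R^N$. The product of $G$ over the roots therefore equals $\det G(M(\mu),M'(\mu))$, which is a polynomial in $\mu$.

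The branches are analytic. So if $G$ vanishes at $k$ roots for the same $\mu$, then $\Pi_G$ has a zero of order at least $k$ there. This proves the last claim. $\square$

Let $d_i$ be the number of bases that do not contain $i$. Then

$$\sum_i d_i=(n-m)N,\qquad \sum_i(N-d_i)=mN. \tag{5.2}$$

The polynomials $\Pi_{x_i}$ and $\Pi_{z_i}$ have product $\mu^N$, so both are monomials. As $\mu\to0$, the variable $x_i$ has exact order $\mu$ on $d_i$ central paths and has a nonzero limit on the others. Hence

$$\prod_{\sigma\in S}|x_i^\sigma(\mu)|=\text{const}\cdot\mu^{d_i}\qquad(\mu>0). \tag{5.3}$$

Now let $\mu\to\infty$. Proposition 2.2 and (5.3) show that $\xi_i^\sigma$ is infinite for exactly $d_i$ of the $\sigma\in S$. On these paths $x_i$ has exact order $\mu$.

The next lemma compares the two ends of the paths. Write $x_i^\sigma(\infty)$ for the limit in Proposition 2.2, and define

$$\rho_i=\prod_{B\ni i}|x_i^B|\ \Big/\prod_{\sigma:\ \xi_i^\sigma<\infty}|x_i^\sigma(\infty)|.$$

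**Lemma 5.2.** $\rho_i\le n^{\min(d_i,\,N-d_i)}$.

**Proof.** Let $\sigma\in S$ have $\xi_i^\sigma<\infty$. Replace the objective of $(\mathrm P^\sigma)$ by $c^Tx-\Lambda\sigma_ix_i$. The new problem has an optimal solution for every $\Lambda\ge0$. So some basis $B=B(\sigma)$ is primal and dual feasible for arbitrarily large $\Lambda$. This basis maximizes $\sigma_ix_i$. Hence $|x_i^B|=\xi_i^\sigma>0$, and $i\in B$.

We claim that $B$ determines $\sigma$. For $j\in B$ we have $\sigma_j=\operatorname{sign}x_j^B$, which in particular determines $\sigma_i$. For $l\notin B$, the reduced cost is an affine function of $\Lambda$ with value $z_l^B\ne0$ at $\Lambda=0$. It therefore has a fixed nonzero sign for large $\Lambda$, and this sign is $\sigma_l$.

Thus $\sigma\mapsto B(\sigma)$ is an injection into the set of bases containing $i$. Both sets have $N-d_i$ elements, so it is a bijection. Consequently

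$$\prod_{B\ni i}|x_i^B|=\prod_{\sigma:\ \xi_i^\sigma<\infty}\xi_i^\sigma,$$

and Proposition 2.2 gives $\rho_i\le n^{N-d_i}$.

Define the dual quantity

$$\rho_i'=\prod_{B\not\ni i}|z_i^B|\ \Big/\prod_{\sigma:\ \zeta_i^\sigma<\infty}|z_i^\sigma(\infty)|.$$

By symmetry, $\rho_i'\le n^{d_i}$. Finally, evaluate the constant in (5.3) at both ends, using $x_i=\mu/z_i$ on the paths where $x_i$ has order $\mu$. This gives

$$\frac{\prod_{B\ni i}|x_i^B|}{\prod_{B\not\ni i}|z_i^B|}=\frac{\prod_{\xi_i^\sigma<\infty}|x_i^\sigma(\infty)|}{\prod_{\zeta_i^\sigma<\infty}|z_i^\sigma(\infty)|}.$$

Hence $\rho_i=\rho_i'$, and both bounds apply. $\square$

**Lemma 5.3.** *Let $g\in\mathbb R^n$. For all but finitely many $s\in\mathbb R$, there are at most $4rN$ pairs $(\sigma,t)\in S\times\mathbb R$ with $g^Tq=s$.*

**Proof.** Let $H$ be the determinant of the linear system (3.1). It is nonzero at every root, and by the Cauchy–Binet formula

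$$H(x,z)=\pm\sum_B(\det A_B)^2\prod_{j\in B}x_j\prod_{l\notin B}z_l.$$

The vector $(\dot x,\dot y,\dot z)$ solves this system with right-hand side $(\mu e,0,0)$. Also $q=\dot x\dot z/\mu$ and $\mu=x_1z_1$. By Cramer's rule, $G=H^2(g^Tq-s)$ agrees on the roots with a polynomial in $(x,z)$. For all but finitely many $s$, it vanishes identically on no central path. Then $\Pi_G\not\equiv0$.

Let $k_\sigma$ be the number of indices $i$ with $\xi_i^\sigma=\infty$. By (5.2), $\sum_\sigma k_\sigma=(n-m)N$. As $\mu\to\infty$, $k_\sigma$ of the variables $x_i$ and $n-k_\sigma$ of the variables $z_i$ have order $\mu$. All the others are bounded. Therefore on the path $\sigma$,

$$H=O(\mu^{k_\sigma+n-m})\qquad\text{and}\qquad H=O(\mu^{m+n-k_\sigma}),$$

where the constants may now depend on the data. The first exponents sum to $2(n-m)N$ and the second to $2mN$. Since $q$ is bounded by Lemma 2.1(a), we get $\deg\Pi_G\le4rN$. Apply Lemma 5.1. $\square$

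**Proof of Theorem 4.1.** (a) Fix $i$. Let $\lambda>0$ be neither a critical value nor an endpoint limit of $|x_i|$ on any branch. This excludes finitely many $\lambda$.

Let $U(\lambda)$ and $D(\lambda)$ count the upward and downward crossings of the level $\lambda$ by $|x_i|$, as $t$ increases, on all $2N$ branches. For $G=x_i^2-\lambda^2$, the growth of $x_i$ as $\mu\to\infty$ gives $\deg\Pi_G\le2d_i$. By Lemma 5.1,

$$U(\lambda)+D(\lambda)\le2d_i. \tag{5.4}$$

Let $V(\lambda)$ be the number of bases $B\ni i$ with $|x_i^B|<\lambda$. Let $C_+(\lambda)$ and $C_-(\lambda)$ be the numbers of branches, with $\mu>0$ and $\mu<0$ respectively, on which $|x_i|$ has a limit below $\lambda$ as $|\mu|\to\infty$.

The data $(A,b,c)$ and $(A,b,-c)$ have the same primal basic solutions. So in each family exactly $d_i+V(\lambda)$ branches start below $\lambda$. Therefore

$$U-D=2d_i+2V-C_+-C_-.$$

Subtracting this from (5.4) gives

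$$2D\le(C_+-V)+(C_--V).$$

Each of $V$, $C_+$ and $C_-$ counts the members below $\lambda$ of a list of $N-d_i$ positive numbers. Hence

$$\int_0^\infty(C_+-V)\,\frac{d\lambda}\lambda=\ln\rho_i.$$

The same holds for $C_-$, with $\rho_i$ computed for $(A,b,-c)$.

Since $u_i$ is the derivative of $\ln|x_i|$, the integral of $D(\lambda)/\lambda$ equals the sum over all branches of $\int\max(-u_i,0)\,dt$. Discard the branches with $\mu<0$ and apply Lemma 5.2 to both sets of data. We obtain

$$\sum_{\sigma\in S}\int_{-\infty}^\infty\max(-u_i,0)\,dt\le\min(d_i,N-d_i)\ln n.$$

By symmetry the same bound holds for $v_i$. By (5.2), $\sum_i\min(d_i,N-d_i)\le rN$. Summing over $i$ and dividing by $N$ proves (a).

(b) Let $Z_\sigma=\{t:R/2<\|q\|\le R\}$. On this set $(v_i-u_i)^2=1-4q_i\ge1/2$ for all $i$. So Lemma 2.1(b) gives $\|\dot q\|\ge\|q\|/\sqrt2\ge R/3$.

Let $g$ be a standard Gaussian vector. For $t\in Z_\sigma$, Chebyshev's inequality gives $\Pr(|g^Tq|>4R)\le1/16$. By the Cauchy–Schwarz inequality,

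$$\mathbb E_g\big[\,|g^T\dot q|\,\mathbf 1\{|g^Tq|\le4R\}\big]\ge\Big(\sqrt{2/\pi}-\tfrac14\Big)\|\dot q\|\ge R/6.$$

On the other hand, for each fixed $g$, the change of variables $s=g^Tq$ and Lemma 5.3 give

$$\sum_{\sigma\in S}\int_{-\infty}^{\infty}|g^T\dot q|\,\mathbf 1\{|g^Tq|\le4R\}\,dt\le8R\cdot4rN.$$

Averaging over $g$ shows that the sets $Z_\sigma$ have total measure at most $192rN$.

(c) Logarithmic differentiation of (5.3) gives $\sum_\sigma u_i=d_i$. By Lemma 2.1(a) and (5.2), $\mathbb E\|u\|^2=n-m$, and hence $\mathbb E\|v\|^2=m$. Since $q=u-u^2=v-v^2$, we have both $\kappa^2\le\|u\|+\|u\|^2$ and $\kappa^2\le\|v\|+\|v\|^2$. Thus $\mathbb E\,\kappa^2\le\sqrt r+r\le2r$. $\square$

## 6. Sharpness of the bounds

Call a polygonal curve *admissible* if all its points are strictly feasible with $\eta\le1/4$, and the gap does not increase along it. No restriction is placed on how its directions are computed. By Theorem 4.2, Algorithm 3.1 traces such a curve.

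**Theorem 6.1.** *Let $n\ge16$ and $1\le m\le n-1$. There are integer data satisfying Assumption 2.1, of size polynomial in $n$, for which*

$$\mathbb E\,\mathcal K\ge\frac r4\ln\frac n{16}.$$

*Moreover, there are $\mu_0$ and $T=O(n\log n)$ with the following property. The least number of segments in an admissible curve from $\mu=\mu_0$ to $\mu\le\exp(-T)\mu_0$ has expectation at least $(r/4)\log_7(n/336)$.*

For this $T$, Corollary 4.2 gives $O(r\log n)$ steps. Thus, for large $n$, Corollary 4.1 is sharp, and so is Corollary 4.2 on these data.

**Proof.** *The data.* Put $k=n-m$, $\tau_j=(2n^2+1)^j$ and $\pi_j=\prod_{i\ne j}(\tau_j-\tau_i)$ for $1\le j\le n$. Define

$$A_{lj}=\tau_j^{\,l-1}/\pi_j\quad(1\le l\le m),\qquad b=(0,\dots,0,1)^T,\qquad c_j=-\tau_j^{\,m}/\pi_j.$$

The matrix $A$ has rank $m$. By the standard formulas for divided differences, the solutions of $Ax=b$ are the vectors $x_j=p(\tau_j)$ with $p$ a monic polynomial of degree $k$. By the same formulas, $c^Tx$ equals the sum of the zeros of $p$ minus $\sum_j\tau_j$. Clearing denominators gives integer data of polynomial size and only rescales $\mu$, so we work with the data above.

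The basic solutions are the polynomials whose zeros are $k$ of the points $\tau_j$. They do not vanish at the other points. Along an edge, a single zero moves, and the objective changes at a nonzero rate. Hence Assumption 2.1 holds, with $N=\binom nk$.

*The central paths.* For $\mu>0$, the equation

$$F(s):=\sum_{j=1}^n\frac1{s-\tau_j}=\frac1\mu$$

has exactly one solution $s_l(\mu)$ in each interval $(\tau_l,\tau_{l+1})$, $1\le l\le n$, where $\tau_{n+1}=\infty$. Since $F$ decreases on each interval, $s_l$ increases with $\mu$.

Near a polynomial with distinct real zeros, the zeros are local coordinates. In these coordinates the barrier function $c^Tx-\mu\sum_j\ln|x_j|$ is, up to a constant, the sum of $s-\mu\sum_j\ln|s-\tau_j|$ over the zeros $s$. It follows that the $N$ central paths are

$$x_j(\mu)=\prod_{l\in I}(\tau_j-s_l(\mu)),\qquad I\subset\{1,\dots,n\},\quad|I|=k.$$

*Backtracking.* Call $j$ a *turn* of $I$ if $n/2\le j\le n$, $j-1\in I$ and $j\notin I$. The expected number of turns is at least

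$$\frac n2\cdot\frac{km}{n(n-1)}\ge\frac r4.$$

Let $j$ be a turn, and let $\mu$ increase from $\mu_j^-=\tau_j/(4n)$ to $\mu_j^+=\tau_j$. These intervals are disjoint for different $j$. We examine the factors of $x_j$.

- *The factor $l=j-1$.* We have $F(\tau_j/2)<4n/\tau_j$, so $\tau_j-s_{j-1}\ge\tau_j/2$ at $\mu_j^-$. At $\mu_j^+$,
$$\frac1{\tau_j-s_{j-1}}=\sum_{i<j}\frac1{s_{j-1}-\tau_i}-\sum_{i>j}\frac1{\tau_i-s_{j-1}}-\frac1{\tau_j}\ge\frac{j-3}{\tau_j}.$$
So this factor is divided by at least $(j-3)/2$.
- *The factors $l<j-1$.* These are positive and decrease.
- *The factors $l>j$.* From $1/\mu\le n/(s_l-\tau_l)$ we get $s_l-\tau_l\le n\tau_j$. Also $\tau_l-\tau_j\ge2n^2\tau_j$. So each such factor grows in absolute value by a ratio of at most $1+1/(2n)$, and their product grows by a ratio of at most 2.

Consequently

$$\frac{|x_j(\mu_j^-)|}{|x_j(\mu_j^+)|}\ge\frac{j-3}4\ge\frac n{16}. \tag{6.1}$$

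By Lemma 2.1(c), $\kappa\ge a_j\ge-u_j$. So each turn contributes at least $\ln(n/16)$ to $\mathcal K$. This proves the first claim.

*Polygonal curves.* Change signs so that $\sigma=e$. Let $w',w''$ be the ends of a segment on which $\eta\le1/4$, with $\mu'=\mu(w')\le\mu''=\mu(w'')$. The gap is affine along the segment. At the midpoint we therefore get $(x_j'/2)(z_j''/2)\le\frac54\mu''$. Also $x_j''z_j''\ge\frac34\mu''$. Hence $x_j'\le7x_j''$.

Take $\mu_0=\tau_n$ and $T=\ln(4n\tau_n/\tau_1)$. For each turn $j$, an admissible curve contains a part that leads from $\mu_j^+$ to $\mu_j^-$. By Lemma 4.2 and (6.1), $x_j$ grows along this part by a ratio of at least $n/48$. So this part has at least $\log_7(n/48)-1=\log_7(n/336)$ interior breakpoints. The parts for different turns are disjoint. Averaging over $I$ proves the second claim. $\square$

## 7. Remarks

The upper bounds hold for each choice of data separately. They therefore apply to any distribution of $(A,b,c)$ that satisfies Assumption 2.1 almost surely and is invariant under simultaneous sign changes of a column of $A$ and the corresponding entry of $c$, conditionally on the existence of an optimal solution. No independence or moment condition is needed.

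Our iteration bounds require a starting point near the central path. The augmented problem in [13, Section 5] supplies one, but its added row and column depend on $\sigma$. Its central paths are then not branches of one system (2.1), and Section 5 does not apply to them. We do not claim an improvement on the quadratic pivot bounds of [2, 16], which include the first phase.

A recent preprint [9] reports a strongly polynomial algorithm for linear programming, with $O(nm^2+m^{50})$ operations. We do not use it. By [4], no such worst-case guarantee is possible for methods that follow the logarithmic central path. Corollary 4.1 shows that the curvature of this path is nevertheless bounded on average by a nearly linear function of the dimensions alone.

Two questions remain. We do not know whether Assumption 2.1(b) can be dropped when the average is taken over the strictly feasible sign choices. We also do not know whether the results extend to convex quadratic programming. There the solutions of the analogue of (2.1) need not be real for negative $\mu$, and the proof of Theorem 4.1(a) uses their reality.
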